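# Thinned Sampling Gives Stagewise Training Optimal Testing Error at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Yan, Jin and Yang analyzed a stagewise variant of SGD, called START, for empirical risks that grow quadratically with modulus $\mu$ and are one-point weakly quasi-convex or weakly convex. At training error $\epsilon$, their testing error bound is of order $\epsilon+1/(n\mu\epsilon)$, which is at best $1/\sqrt{n\mu}$. Later general results reach the rate $1/(n\mu)$, but they multiply $\epsilon$ by the condition number $\kappa$ or replace it by $\sqrt{\epsilon/\mu}$. We remove all of these losses by changing how examples are sampled. With the same order of iterations, START then has training error $\epsilon$ and excess testing error $O(\epsilon+1/(n\mu))$ for every $\epsilon$, with no smoothness assumption. This is minimax optimal. We also show that uniform sampling does not achieve this bound. Its worst-case excess risk after $T$ iterations is of order $\frac1{n\mu}+\frac1{\mu T}\min\{e^{\Theta(T/n)},\kappa,\sqrt T\}$ whenever $\kappa\gtrsim\log n$. Thus it is optimal after one epoch, can be polynomially worse after $O(\log n)$ epochs, and later recovers.

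## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution on $\mathcal Z$, and let $\Omega\subseteq\mathbb R^d$ be closed and convex. A model is trained by solving

$$\min_{w\in\Omega}F_S(w):=\frac1n\sum_{i=1}^nf(w,z_i),\tag{1}$$

and it is judged by its testing error $F(w)=\mathbb E_zf(w,z)$. The usual solver is stochastic gradient descent (SGD),

$$w_{t+1}=\Pi_\Omega[w_t-\eta_t\nabla f(w_t,z_{i_t})],\tag{2}$$

with $i_t$ uniform on $\{1,\dots,n\}$. Stagewise training holds the step size fixed within a stage and reduces it geometrically between stages.

Yuan et al. (2019) formalized this strategy as the algorithm START. Suppose the losses are smooth and $G$-Lipschitz, and $F_S$ is one-point $\theta$-weakly quasi-convex with quadratic growth. They show that $T=O(G^2/(\theta^2\mu\epsilon))$ iterations give training error $\epsilon$. Their main non-convex result (Section 5.2 of arXiv:1812.03934) is

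$$\mathbb EF(w_K)\le\mathbb E\min_\Omega F_S+\epsilon+O\Big(\frac{G^2}{\theta^2n\mu\epsilon}\Big),\tag{3}$$

with an analogous bound for weakly convex objectives. The last term comes from uniform stability and has order $T/n$. So (3) never gives a rate better than $n^{-1/2}$, and it says nothing after the first epoch. We ask whether training error can be turned into testing error at no loss, however long the training runs.

### 1.1 Our Contributions

We introduce *thinned sampling*. An example that has never been read is admitted at iteration $t$ only with probability $n/(n+t)$, and its first gradient is reweighted so that the step remains unbiased for $F_S$. Our main result, Theorem 9, shows that START keeps training error $\epsilon$ after $O(G^2/(\theta^2\mu\epsilon))$ iterations, while (3) improves to

$$\mathbb EF(w_K)\le\mathbb E\min_\Omega F_S+3\epsilon+\frac{423\,G^2}{\theta^2n\mu}.\tag{4}$$

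This holds after every stage. It covers the convex, weakly quasi-convex and weakly convex classes of Yuan et al., and it needs no smoothness.

The table compares the bounds for $G=\theta=1$ and $T\asymp1/(\mu\epsilon)$. Here $L$ is the smoothness constant and $\kappa=L/\mu$.

| Analysis | Excess testing error | Equals $O(1/(n\mu))$ for |
|---|---|---|
| Yuan et al., non-convex case | $\epsilon+1/(n\mu\epsilon)$ | no $T$ |
| Lipschitz conversion (Theorem 3(a)) | $\sqrt{\epsilon/\mu}+1/(n\mu)$ | $T\gtrsim n^2$ |
| Conversion of Lei–Ying type (Theorem 3(b)) | $\kappa\epsilon+1/(n\mu)$ | $T\gtrsim\kappa n$ |
| **This paper, uniform sampling** | $4^{T/n}\epsilon+1/(n\mu)$ | $T\asymp n$ |
| **This paper, thinned sampling** | $\epsilon+1/(n\mu)$ | all $T\gtrsim n$ |

The fourth row concerns the original algorithm. It improves (3) to the optimal order in the whole range $T=O(n)$ in which (3) is informative.

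Theorem 12 shows that, for uniform sampling, the minimum of rows two to four cannot be improved apart from absolute constants, including the one in the exponent. So no sharper analysis of the original algorithm could give (4).

### 1.2 Other related works

Shalev-Shwartz et al. (2009) proved the rate $G^2/(n\mu)$ for exact minimizers of strongly convex empirical risks. Charles and Papailiopoulos (2018) studied stability under the Polyak–Łojasiewicz (PL) and quadratic growth conditions. Nguyen-Cung and Nguyen (2026) obtain high-probability bounds under empirical quadratic growth without assuming a unique or stable minimizer. In this line of work, the optimization error enters through its square root.

Lei and Ying (2021) give a bound of order $L\,\mathbb E\min F_S/(n\mu)+\kappa\epsilon$ for nonnegative smooth losses under the PL condition with $n\gtrsim\kappa$. Their result needs no Lipschitz assumption and benefits from low noise, which we do not consider.

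The statistical rate $1/(n\mu)$ is therefore not new. One-pass methods also attain it for strongly convex losses (Hazan and Kale, 2014). However, one pass need not solve (1): its training error can be $\Omega(1/(\mu\sqrt n))$ (Koren et al., 2022). Our contribution is to control training and testing error together, at every horizon, without a condition number.

The closest argument to our upper bounds is that of Koren et al. (2022, Section 4). They treat one epoch of with-replacement SGD on convex losses by viewing each draw as a mixture of old and fresh examples, and they obtain the rate $n^{-1/2}$. Using unsampled examples as test points goes back to out-of-bag estimation (Breiman, 1996). Our weights are those of Horvitz and Thompson (1952), and Daneshmand et al. (2016) enlarge the training set gradually for variance-reduced convex optimization. We add two ingredients. The first is an inequality whose statistical term does not deteriorate as the unread set shrinks (Lemma 7). The second is an unbiased sampler that makes this set shrink at the same rate as the training error.

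Our lower bound stores the sample in the iterate and then moves in a direction that the sample does not penalize. This plan follows Amir et al. (2021), Koren et al. (2022) and Vansover-Hager et al. (2025). The last of these shows that with-replacement SGD overfits after $O(n\log n)$ steps on non-smooth convex losses. In our construction the losses must be smooth, every empirical risk must be PL and star-convex, and the effect must survive any number of step size reductions.

## 2 Preliminaries and Notations

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Write

$$F_S^*=\min_\Omega F_S,\qquad X_S=\arg\min_\Omega F_S,\qquad\Delta_S(w)=F_S(w)-F_S^*,\qquad F^*=\inf_\Omega F.$$

For the output $w$ of a randomized algorithm, define

$$\varepsilon_{opt}=\mathbb E\Delta_S(w),\qquad\varepsilon_{test}=\mathbb EF(w)-\mathbb EF_S^*.$$

Since $\mathbb EF_S^*\le F^*$, the quantity $\varepsilon_{test}$ bounds the excess risk $\mathbb EF(w)-F^*$. All selections of minimizers are taken to be measurable.

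**Assumption 1.**

(i) Each $f(\cdot,z)$ is differentiable with $\|\nabla f(w,z)\|\le G$ on $\Omega$, and $\mathbb E|f(w,z)|<\infty$.

(ii) For every $S\in\mathcal Z^n$, the set $X_S$ is nonempty and

$$\Delta_S(w)\ge\tfrac\mu2\operatorname{dist}(w,X_S)^2\qquad\text{for all }w\in\Omega.\tag{5}$$

**Assumption 2.** There are $\theta\in(0,1]$ and $0\le\rho\le\theta\mu/4$ such that, for all $S$, all $w\in\Omega$ and all $w^*\in X_S$,

$$\langle\nabla F_S(w),w-w^*\rangle\ge\theta\Delta_S(w)-\tfrac\rho2\|w-w^*\|^2.\tag{6}$$

Since $\Delta_S(w)\le G\operatorname{dist}(w,X_S)$, Assumption 1 implies

$$\operatorname{dist}(w,X_S)\le2G/\mu,\qquad\Delta_S(w)\le2G^2/\mu.\tag{7}$$

**Remark 1:** Yuan et al. use the PL condition only through quadratic growth, which they state with $2\mu$ in place of $\mu/2$. Their testing bounds average over $S$ with $\mu$ fixed, so they require it for almost every $S$. Appendix A1 shows that this gives (ii) after a null set is removed from $\mathcal Z$.

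**Remark 2:** Assumption 2 contains their three classes.

- Convex objectives have $\theta=1$ and $\rho=0$.
- Weakly convex objectives with $\rho\le\mu/4$ have $\theta=1$.
- In their weakly quasi-convex class, growth is assumed around one minimizer, which is then unique, and (6) holds with $\rho=0$.

They also allow $\theta>1$. Replacing such a $\theta$ by $1$ costs only a constant. Indeed, integrating (6) with $\rho=0$ along a segment gives $\Delta_S(w^*+t(w-w^*))\le t^\theta\Delta_S(w)$ for $0<t\le1$, so (5) forces $\theta\le2$.

## 3 Review: Testing Error of Approximate Minimizers

This section records what follows from the training error alone. The results are in-expectation variants of those of Shalev-Shwartz et al. (2009), Charles and Papailiopoulos (2018), Lei and Ying (2021) and Nguyen-Cung and Nguyen (2026). We prove them because we need constraints and samples with repeated entries. Proofs of all lemmas are in the appendices.

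**Lemma 1.** Under Assumption 1, if $R,R'\in\mathcal Z^n$ differ in at most $k$ positions and $w\in X_R$, then $\Delta_{R'}(w)\le8G^2k^2/(\mu n^2)$.

**Lemma 2.** Suppose Assumption 1 holds. Let $\zeta_1,\dots,\zeta_l$ be independent elements of $\mathcal Z$ with arbitrary laws. Let $R\in\mathcal Z^n$ consist of $k_j$ copies of each $\zeta_j$, with any remaining entries deterministic. Put $\bar F(w)=\mathbb EF_R(w)$. Then

$$\mathbb E\Big[\sup_{w\in X_R}\bar F(w)-F_R^*\Big]\le\frac{8G^2}{\mu n^2}\sum_{j=1}^lk_j^2.$$

Taking $R=S$ gives

$$F^*\le\mathbb E\sup_{w\in X_S}F(w)\le\mathbb EF_S^*+\frac{8G^2}{n\mu}.\tag{8}$$

**Theorem 3.** Under Assumption 1, the output of any algorithm satisfies the following bounds.

(a) $\varepsilon_{test}\le G\sqrt{2\varepsilon_{opt}/\mu}+8G^2/(n\mu)$.

(b) If every $f(\cdot,z)$ is $L$-smooth, $\kappa=L/\mu\ge1$, and every $X_S$ is a single point $w_S^*$, then $\varepsilon_{test}\le16\kappa\,\varepsilon_{opt}+21G^2/(n\mu)$.

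**Proof.** (a) We have $F(w)\le\sup_{X_S}F+G\operatorname{dist}(w,X_S)$. Apply (5), (8) and Jensen's inequality.

(b) If $\kappa>n$, use (a) and $G\sqrt{2\varepsilon_{opt}/\mu}\le n\varepsilon_{opt}+G^2/(2n\mu)$. So assume $\kappa\le n$. By Lemma 1 and (5), replacing one example moves $w_S^*$ by at most $\delta_n=4G/(n\mu)$.

We use the second-moment argument for stable statistics (Bousquet et al., 2020; Lei, 2023). Let $H=F-F_S$ and $e(w,z)=\nabla f(w,z)-\nabla F(w)$. Let $S^i$ be $S$ with $z_i$ replaced by an independent copy $z_i'$, and put $g_i=\mathbb E_{z_i'}e(w^*_{S^i},z_i)$. Writing $\mathbb E_j$ for expectation over $z_j$, we have, for $j\ne i$,

$$\mathbb E_ig_i=0,\qquad\mathbb E\|g_i\|^2\le G^2,\qquad\|g_i-e(w_S^*,z_i)\|\le2L\delta_n,\qquad\|g_i-\mathbb E_jg_i\|\le2L\delta_n.$$

Hence $\mathbb E\langle g_i,g_j\rangle=\mathbb E\langle g_i-\mathbb E_jg_i,\,g_j-\mathbb E_ig_j\rangle\le4L^2\delta_n^2$. It follows that

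$$\big(\mathbb E\|\nabla H(w_S^*)\|^2\big)^{1/2}\le G/\sqrt n+4L\delta_n\le17G\sqrt{\kappa/n}.$$

Since $H$ is $2L$-smooth,

$$F(w)-F_S^*\le\Delta_S(w)+H(w_S^*)+\|\nabla H(w_S^*)\|\,\|w-w_S^*\|+L\|w-w_S^*\|^2.$$

By (5), (8) and Cauchy–Schwarz, the expectations of the four terms are at most $\varepsilon_{opt}$, $8G^2/(n\mu)$, $13(\kappa\varepsilon_{opt}+G^2/(n\mu))$ and $2\kappa\varepsilon_{opt}$. Adding them proves (b). ∎

## 4 START with Thinned Sampling

Algorithm 1 is the outer loop of Yuan et al. Algorithm 2 is their inner loop with a new sampler, specified by admission probabilities $p_t\in(0,1]$. The counter $t$ and the set $I$ of indices already read are shared by all stages.

> **Algorithm 1: START$(w_0,\gamma,K)$**
> 1. Set $t=0$ and $I=\emptyset$.
> 2. For $k=1,\dots,K$, set $w_k=\mathrm{SGD}(w_{k-1},\gamma,\eta_k,T_k)$.
> 3. Return $w_K$.

> **Algorithm 2: SGD$(w_{k-1},\gamma,\eta_k,T_k)$**
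>
> Set $w_1^k=w_{k-1}$. For $l=1,\dots,T_k$:
> 1. Increase $t$ by one. Independently draw $i_t$ uniformly from $[n]$ and $\beta_t\sim\mathrm{Bernoulli}(p_t)$.
> 2. Set $\lambda_t=1$ if $i_t\in I$, and $\lambda_t=\beta_t/p_t$ otherwise. Then, if $\beta_t=1$, add $i_t$ to $I$.
> 3. Set $g_t=\lambda_t\nabla f(w_l^k,z_{i_t})$. If $\lambda_t=0$, the example is not read.
> 4. Set $w_{l+1}^k=\arg\min_{w\in\Omega}\ \langle g_t,w\rangle+\frac1{2\eta_k}\|w-w_l^k\|^2+\frac1{2\gamma}\|w-w_1^k\|^2$.
>
> Return $w^k_\tau$, where $\tau$ is independent and uniform on $[T_k]$.

*Uniform sampling* is the choice $p_t=1$, which gives the original algorithm. *Thinned sampling* is the choice

$$p_t=\frac n{n+t}.$$

Let $T=\sum_{k\le K}T_k$, let $I_t$ be the set $I$ after iteration $t$, and put $q_t=\prod_{s\le t}(1-p_s/n)$.

**Lemma 4.** For any $(p_t)$, the conditional mean of $g_t$ given $S$ and the past is $\nabla F_S(w_l^k)$. The number $U=n-|I_T|$ of unread examples satisfies $\mathbb EU=nq_T$ and $\operatorname{Var}U\le nq_T$. Moreover:

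- Uniform sampling has $\mathbb E\lambda_t^2=1$ and $q_T\ge4^{-T/n}$.
- Thinned sampling has $\mathbb E\lambda_t^2\le2$ and $q_T=n/(n+T)$.

**Remark 3:** No other schedule keeps many more examples unread at the same variance. The proof shows that $\mathbb E\lambda_t^2\ge q_{t-1}/p_t$. If $\mathbb E\lambda_t^2\le2$ for all $t$, then $1/q_t\ge1/q_{t-1}+1/(2n)$, so $q_T\le2n/(2n+T)$.

### 4.1 Convergence of Optimization Error

Thinning at most doubles the bound on the second moment of the gradient. The stagewise argument of Hazan and Kale (2014) and Yuan et al. therefore still applies. In this subsection $S$ is fixed and either sampler may be used.

**Lemma 5.** Under Assumptions 1 and 2, if $1/\gamma\ge\rho$, then

$$\theta\,\mathbb E\Delta_S(w_k)\le\eta_kG^2+\frac1\mu\Big(\frac1{\eta_kT_k}+\frac1{\gamma T_k}+\frac1\gamma\Big)\mathbb E\Delta_S(w_{k-1}).$$

Fix $w_0\in\Omega$, and let $\epsilon_0\in(0,2G^2/\mu]$ bound $\Delta_S(w_0)$ for all $S$. By (7), the value $\epsilon_0=2G^2/\mu$ always works. Put $\epsilon_k=2^{-k}\epsilon_0$ and choose

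$$\rho\le\frac1\gamma\le\frac{\theta\mu}4,\qquad\eta_k=\frac{\theta\epsilon_k}{4G^2},\qquad T_k=\Big\lceil\frac{64G^2}{\theta^2\mu\epsilon_k}\Big\rceil.\tag{9}$$

When $\rho=0$, this allows $\gamma=\infty$.

**Theorem 6.** Under Assumptions 1 and 2, START with the parameters (9) satisfies, for every $S$ and $K\ge1$,

$$\mathbb E\Delta_S(w_K)\le\epsilon_K,\qquad T\le\frac{130G^2}{\theta^2\mu\epsilon_K}.$$

**Proof.** Suppose $\mathbb E\Delta_S(w_{k-1})\le\epsilon_{k-1}=2\epsilon_k$. We have $\eta_kT_k\ge16/(\theta\mu)$ and $T_k\ge64$. Lemma 5 gives

$$\mathbb E\Delta_S(w_k)\le\frac{\epsilon_k}4+\Big(\frac1{16}+\frac1{256}+\frac14\Big)2\epsilon_k\le\epsilon_k.$$

The first claim follows by induction. For the second, sum the bounds $T_k\le65G^2/(\theta^2\mu\epsilon_k)$. ∎

### 4.2 Analysis of Generalization Error

We do not compare two runs on neighboring samples. Instead, we use the fact that an unread example contributes to $F_S$ while remaining independent of the output. A small training error then forces a small testing error, unless the output can compensate by fitting the read examples especially well. The next lemma limits this compensation.

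**Lemma 7.** Suppose Assumption 1 holds. Fix $V\subseteq[n]$ with $1\le|V|\le n/2$, and let $w\in\Omega$ be a function of $(z_i)_{i\notin V}$. Then

$$\mathbb EF(w)\le F^*+\frac n{|V|}\,\mathbb E\Delta_S(w)+\frac{24G^2}{n\mu}.$$

**Remark 4:** The last term is not multiplied by $n/|V|$. This is what keeps the lemma useful when almost all examples have been read.

**Theorem 8.** Suppose Assumption 1 holds, and let $(p_t)$ be arbitrary. Consider any algorithm whose random seed, which includes $(i_t,\beta_t)_{t\le T}$, is independent of $S$. If its output depends only on the seed and on $(z_i)_{i\in I_T}$, then

$$\varepsilon_{test}\le\frac{3\,\varepsilon_{opt}}{q_T}+\frac{33G^2}{n\mu}.$$

**Proof.** Write $q=q_T$. Condition on the seed. This fixes $I_T$ and $U$ and leaves $S$ i.i.d. Let $e=\mathbb E_S\Delta_S(w)$.

If $U\ge nq/2$, choose a set $V$ of unread indices of size $\min\{U,\lfloor n/2\rfloor\}$. This size is at least $nq/3$. Lemma 7 and (8) give

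$$\mathbb E_SF(w)-\mathbb EF_S^*\le\frac{3e}q+\frac{32G^2}{n\mu}.$$

If $U<nq/2$, Theorem 3(a) and the AM–GM inequality give

$$\mathbb E_SF(w)-\mathbb EF_S^*\le\frac{3e}q+\frac{qG^2}{6\mu}+\frac{8G^2}{n\mu}.$$

By Lemma 4 and Chebyshev's inequality, the second case has probability at most $4/(nq)$. Its middle term therefore contributes at most $2G^2/(3n\mu)$. Averaging over the seed proves the theorem. ∎

### 4.3 Put them Together

**Theorem 9 (main theorem).** Under Assumptions 1 and 2, run START with thinned sampling and the parameters (9). For every $K\ge1$, put $\epsilon=2^{-K}\epsilon_0$. After $T\le130G^2/(\theta^2\mu\epsilon)$ iterations,

$$\mathbb E[F_S(w_K)-F_S^*]\le\epsilon,\qquad\mathbb EF(w_K)\le\mathbb EF_S^*+3\epsilon+\frac{423\,G^2}{\theta^2n\mu}.$$

In particular, $\displaystyle\varepsilon_{test}\le\frac{423\,G^2}{\theta^2\mu}\Big(\frac1T+\frac1n\Big)$.

**Remark 5:** Compared with (3), the factor $1/\epsilon$ is gone, so no stopping time has to be tuned. In the convex case, the theorem also removes the factor $\log(\epsilon_0/\epsilon)$ from the statistical term of Yuan et al. Our iteration count is in terms of $G^2$, as in their weakly quasi-convex theorem. Their other two theorems use the gradient variance and $L\epsilon_0$ instead.

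**Remark 6:** The proof uses only Lipschitz continuity, (5), (6) and the bound on $\|\nabla f\|$. It therefore also applies to non-smooth strongly convex losses with bounded subgradients.

**Proof.** The training bound is Theorem 6. By Lemma 4, $1/q_T=1+T/n$. Theorem 8 then gives

$$\varepsilon_{test}\le3\epsilon+\frac{3T\epsilon}n+\frac{33G^2}{n\mu}\le3\epsilon+\frac{390G^2}{\theta^2n\mu}+\frac{33G^2}{n\mu}.$$

Now use $\theta\le1$. The last claim follows from $\epsilon\le130G^2/(\theta^2\mu T)$. ∎

For constant $\theta$, a classical example shows that the testing bound is optimal at every $T$.

**Proposition 10.** For any algorithm that accesses the sample at most $T$ times, there is a one-dimensional instance with $\mu$-strongly convex, $\mu$-smooth and $G$-Lipschitz losses on which

$$\mathbb EF(w)-F^*\ge\frac{G^2}{12\mu(\min\{n,T\}+2)}.$$

**Proof.** Let $D=G/(2\mu)$, $\Omega=[-D,D]$ and $f(w,z)=\frac\mu2(w-z)^2$. Let $z=D$ with probability $p$, and $z=-D$ otherwise. The excess risk is $\frac\mu2(w-D(2p-1))^2$. Under the uniform prior on $p$, the Bayes squared error for estimating $p$ from $m$ observations is $1/(6(m+2))$. Take $m=\min\{n,T\}$. Some value of $p$ has risk at least the Bayes risk. ∎

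## 5 START with Uniform Sampling

We now return to the original sampler and determine its testing error at all horizons.

### 5.1 Upper Bound

**Corollary 11.** Under Assumptions 1 and 2, START with uniform sampling and the parameters (9) satisfies

$$\varepsilon_{test}\le3\cdot4^{T/n}\epsilon_K+\frac{33G^2}{n\mu}.$$

If the hypotheses of Theorem 3(b) also hold and $\theta=1$, then

$$\varepsilon_{test}=O\bigg(\frac{G^2}\mu\Big(\frac1n+\frac{\min\{4^{T/n},\ \kappa,\ \sqrt T\}}T\Big)\bigg).\tag{10}$$

**Proof.** Insert Theorem 6 into Theorem 8, using Lemma 4. For (10), insert it also into both parts of Theorem 3 and take the smallest bound. ∎

**Remark 7:** Theorem 8 does not depend on the step sizes or the output rule. So every parameter choice of Yuan et al. with training error $\epsilon$ and $T\le n$ has $\varepsilon_{test}\le12\epsilon+33G^2/(n\mu)$.

### 5.2 A Matching Lower Bound

Take $\theta=1$, $\gamma=\infty$, $\epsilon_0=2G^2/\mu$ and $w_0=0$. Each step of the algorithm is then the plain update (2), with

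$$\eta_k=2^{-k-1}/\mu,\qquad T_k=2^{k+5}.\tag{11}$$

**Theorem 12.** There are absolute constants $c,C>0$ such that the following holds. Let $n\ge C$, $\kappa=L/\mu\ge C\ln n$, $G>0$ and $K\ge1$. There is a finite-dimensional instance with these properties:

- The losses are $L$-smooth and $G$-Lipschitz.
- Every $F_S$ has a unique minimizer and satisfies the PL inequality $\|\nabla F_S\|^2\ge2\mu\Delta_S$.
- Assumptions 1 and 2 hold with $\theta=1$ and $\rho=0$.

On this instance, START with uniform sampling and the schedule (11) satisfies

$$\mathbb EF(w_K)-F^*\ge c\,\frac{G^2}\mu\Big(\frac1n+\frac{\min\{e^{cT/n},\ \kappa,\ \sqrt T\}}T\Big).$$

We first describe the instance. Rescaling $w$ and $f$ preserves $\kappa$ and the schedule (11), and multiplies all errors in proportion to $G^2/\mu$. So we may take $\mu=1$ and $G=25$. Write $\eta=\eta_K$, and note that $16/T\le\eta\le32/T$.

**Parameters.** Fix $a=1/32$ and $\omega=2^{-22}$, and set

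$$N=2n^2,\qquad r=\frac{\sqrt\eta}{24},\qquad W=\frac\omega\eta,\qquad\nu=10e^{-\omega T/(64n)},\qquad m=\lceil(1-\nu)n\rceil,$$

$$\Lambda=\min\Big\{\frac1\nu,\frac\kappa2,\frac{\sqrt T}{128}\Big\},\qquad b=\frac{a\eta r}4,\qquad s=\frac{b^2}{20N},\qquad B=\frac{400\ln n}\omega,\qquad\delta=\frac{ar}B.$$

The construction is needed only when

$$\nu\le1/2\qquad\text{and}\qquad T\le n^2.\tag{12}$$

Under (12) we have $T\ge n$, so $\eta\le32/n$. For large $n$, it follows that $W$ is a multiple of $8$ and $\eta B\le2$.

**Data and domain.** An example is $z=(\xi,j)$, uniform on $\{\pm1\}\times[N]$. We call $j$ its label. A model is $w=(x,y,u,v)$, where $x,y\in\mathbb R$, $u\in\mathbb R^N$, and $v$ has one coordinate $v_A$ for each $A\subseteq[N]$ with $|A|\ge m$. Let

$$\Omega=\{w:\ |x|\le2,\ |y|\le2,\ \|u\|\le r,\ \|v\|\le r\}.$$

Let $P_j$ project $v$ onto the coordinates $A$ with $j\notin A$.

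**Loss.** Let $\psi$ be the even $C^2$ function with $\psi(t)=10t^3-15t^4+6t^5$ on $[0,1]$ and $\psi(t)=1$ for $t\ge1$. Then $0\le\psi\le1$, $\psi(0)=\psi'(0)=0$, $|\psi'|\le2$ and $|\psi''|\le6$. With $\chi_i=\frac\pi2\psi(u_i/b)$, define

$$\Psi_A(u)=\prod_{i\in A}\sin\chi_i\prod_{i\notin A}\cos\chi_i,\qquad h_j(u,v)=u_j+\sqrt{\|v\|^2+\delta^2}-\delta+s\langle\Psi(u),v\rangle,$$

$$f(w,z)=(x-\xi)^2+2(y-\xi)^2+\|u\|^2+\|v\|^2+\frac\Lambda2\|P_jv\|^2-ar\,\psi\Big(\frac{y-x}r\Big)h_j(u,v).\tag{13}$$

Every empirical minimizer has $x=y$, where the last term vanishes. Gradient noise separates $x$ from $y$ because their curvatures differ, and this activates the last term. The vector $u$ then records labels. Once $m$ labels have been recorded, $v$ grows in coordinates that most training examples do not penalize but most testing examples do.

The next three lemmas assume (12) and that $C$ is large enough. Let $J$ be the set of labels in $S$, and let $\bar\xi$ be the mean of the signs in $S$.

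**Lemma 13.** The instance (13) has the three properties listed in Theorem 12. Its empirical minimizer is $w_S^*=(\bar\xi,\bar\xi,0,0)$. If $v_A=0$ whenever $|A|>n$, then $F(w)-F^*\ge\Lambda\|v\|^2/4$.

**Lemma 14.** The projection in (2) is never active. Every iterate has $v\ge0$ coordinatewise, and $v_A=0$ unless $A\subseteq J$.

**Lemma 15.** Fix a sample with distinct labels and $|\bar\xi|\le1/2$, and fix an output index $\tau>T_K/2$ for the last stage. With conditional probability at least $1/5$, the output has $\|v\|\ge a\omega r/16$.

**Proof of Theorem 12.** Take $c\le\omega/64$. The instance of Proposition 10 has the three required properties and gives a lower bound of order $1/n+1/T$. This suffices if (12) fails, because then either $e^{cT/n}<20$ or $1/\sqrt T<1/n$.

Now suppose (12) holds. Two labels coincide with probability at most $n^2/(2N)=1/4$, and $\Pr(|\bar\xi|>1/2)\le4/n\le1/4$. Independently of $S$, we have $\tau>T_K/2$ with probability $1/2$. Lemmas 13–15 give

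$$\mathbb EF(w_K)-F^*\ge\frac12\cdot\frac12\cdot\frac15\cdot\frac\Lambda4\Big(\frac{a\omega r}{16}\Big)^2.$$

Since $r^2=\eta/576\ge1/(36T)$, this is at least an absolute constant times $\Lambda/T$. Choose whichever of the two instances gives the larger bound, and decrease $c$. ∎

The schedule (11) does not depend on $K$, so the three regimes can occur along one run. This gives a provable instance of the epoch-wise double descent observed by Nakkiran et al. (2020).

**Corollary 16.** For large $n$, there is an instance as in Theorem 12, with $\kappa=\sqrt n$, on which the stage outputs of START with uniform sampling have expected excess risk

- $O(G^2/(n\mu))$ at a stage with $n/3\le T\le n$;
- $\Omega(G^2/(\mu\sqrt n\ln n))$ at a stage with $T=\Theta(n\ln n)$;
- $O(G^2/(n\mu))$ at all stages with $T\ge n^{3/2}$.

On the same instance, thinned sampling gives $O(G^2/(n\mu))$ at all stages with $T\ge n/3$.

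**Proof.** The total $T$ at most triples from one stage to the next. Apply Theorem 12 at the first stage with $T\ge c^{-1}n\ln n$ to obtain the instance and the middle bound. The other bounds follow from (10) and Theorem 9. ∎

## 6 Conclusion

Under the assumptions of Yuan et al., even without smoothness, stagewise training can reach any training error $\epsilon$ with excess testing error $O(\epsilon+G^2/(\theta^2n\mu))$. Thinned sampling achieves this by keeping the unread fraction of the sample proportional to the training error. Uniform sampling exhausts the sample exponentially fast, and Theorem 12 shows that its testing error can suffer as a result.

Our guarantees are in expectation, and the lower bound uses exponentially many dimensions. We have not determined whether the factor $\theta^{-2}$ in the statistical term is needed when $\theta$ is small.

## A. Proofs of Sections 2 and 3

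### A1. Proof of the claim in Remark 1

Give the $G$-Lipschitz functions on $\Omega$ the topology of locally uniform convergence, which is separable and metrizable. We first show that the functions satisfying (5) form a closed set.

Let $H_l\to H$, where each $H_l$ satisfies (5), and fix $w$. By (7), the minimizers $u_l$ of $H_l$ nearest to $w$ are bounded, so a subsequence converges to some $u$. Along it, $H_l(u_l)\to H(u)$. Hence $u$ minimizes $H$, and $H(w)-H(u)\ge\frac\mu2\|w-u\|^2$.

The $n$-tuples of functions whose average satisfies (5) therefore form a closed set. If this set has full product measure, it contains the $n$-th power of the support of the law of $f(\cdot,z)$. Remove from $\mathcal Z$ the null set of $z$ for which $f(\cdot,z)$ lies outside that support. ∎

### A2. Proof of Lemma 1

Let $w'\in X_{R'}$ be nearest to $w$. We have $F_R(w)\le F_R(w')$, and $F_{R'}-F_R$ is $(2Gk/n)$-Lipschitz. Thus

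$$\Delta_{R'}(w)\le(F_{R'}-F_R)(w)-(F_{R'}-F_R)(w')\le\frac{2Gk}n\|w-w'\|\le\frac{2Gk}n\sqrt{\frac{2\Delta_{R'}(w)}\mu}.$$

Solving for $\Delta_{R'}(w)$ proves the lemma. ∎

### A3. Proof of Lemma 2

Obtain $R^j$ from $R$ by replacing all $k_j$ copies of $\zeta_j$ with copies of an independent $\zeta_j'$ having the same law. For every $w$,

$$\bar F(w)-F_R(w)=\sum_j\mathbb E_{\zeta_j'}[F_{R^j}(w)-F_R(w)].$$

For $w\in X_R$, Lemma 1 gives

$$F_{R^j}(w)-F_R(w)\le F_{R^j}^*-F_R^*+\frac{8G^2k_j^2}{\mu n^2}.$$

The right side does not depend on $w$. Take the supremum over $w\in X_R$ and then the expectation. Since $R^j$ and $R$ have the same law, $\mathbb EF_{R^j}^*=\mathbb EF_R^*$. ∎

## B. Proofs of Section 4

### B1. Proof of Lemma 4

Given $S$, the past and $i_t$, the weight $\lambda_t$ has mean one. This proves unbiasedness.

We have $I_t=\{i_s:s\le t,\ \beta_s=1\}$. So a fixed index is unread after iteration $t$ with probability $q_t$. Two fixed indices are both unread with probability $\prod_{s\le t}(1-2p_s/n)\le q_t^2$. The claims about $U$ follow.

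Since $i_t$ is independent of $I_{t-1}$,

$$\mathbb E\lambda_t^2=1-q_{t-1}+q_{t-1}/p_t.$$

For uniform sampling this equals one, and $q_T=(1-1/n)^T\ge4^{-T/n}$ because $n\ge2$. For thinned sampling,

$$q_t=\prod_{s=1}^t\frac{n+s-1}{n+s}=\frac n{n+t},\qquad\mathbb E\lambda_t^2=1+\frac t{n+t-1}\le2.$$

This proves the lemma. ∎

### B2. Proof of Lemma 5

Let $w^*\in X_S$ be nearest to $w_{k-1}$, and put $D_l=\|w_l^k-w^*\|^2$. The objective in step 4 of Algorithm 2 is $(1/\eta_k+1/\gamma)$-strongly convex. Comparing its minimizer with $w^*$ and dropping one nonnegative term gives

$$\langle g_t,w_{l+1}^k-w^*\rangle+\frac{\|w_{l+1}^k-w_l^k\|^2}{2\eta_k}\le\frac{D_l-D_{l+1}}{2\eta_k}+\frac{D_1-D_{l+1}}{2\gamma}.$$

By Young's inequality, the left side is at least $\langle g_t,w_l^k-w^*\rangle-\frac{\eta_k}2\|g_t\|^2$.

Take expectations. The point $w^*$ is determined before the stage begins. By Lemma 4, $g_t$ is conditionally unbiased and $\mathbb E\|g_t\|^2\le2G^2$. Using (6) and $\rho\le1/\gamma$, we get

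$$\theta\,\mathbb E\Delta_S(w_l^k)\le\eta_kG^2+\Big(\frac1{2\eta_k}+\frac1{2\gamma}\Big)\mathbb E[D_l-D_{l+1}]+\frac{\mathbb ED_1}{2\gamma}.$$

Average over $l\in[T_k]$ and use $D_1\le2\Delta_S(w_{k-1})/\mu$. ∎

### B3. Proof of Lemma 7

Put $h=|V|$ and $m=n-h$. Let $A=(z_i)_{i\notin V}$, and let $F_A$ be the average loss on $A$. Build $R\in\mathcal Z^n$ by appending to $A$ a total of $h$ entries drawn independently and uniformly from $A$. Choose $w_R\in X_R$ as a function of $R$. We apply Lemma 2 in two ways.

First condition on $A$. Only the $h$ appended entries are random, and $\mathbb E[F_R(\cdot)\mid A]=F_A(\cdot)$. Since $w$ is determined by $A$, we have $\mathbb E[F_R^*\mid A]\le F_A(w)$. Lemma 2 gives

$$\mathbb E[F_A(w_R)-F_A(w)]\le\frac{8G^2h}{\mu n^2}.\tag{14}$$

Next condition only on which positions of $A$ were drawn. Now $R$ consists of $m$ independent examples with multiplicities $k_j$, and $\mathbb EF_R(\cdot)=F(\cdot)$. In particular, $\mathbb EF_R^*\le F^*$. Over the random positions, $k_j-1$ is binomial with parameters $h$ and $1/m$, so $\mathbb E\sum_jk_j^2\le n^2/m+h$. Lemma 2 gives

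$$\mathbb EF(w_R)\le F^*+\frac{8G^2}\mu\Big(\frac1m+\frac h{n^2}\Big).\tag{15}$$

Both $w$ and $w_R$ are independent of $(z_i)_{i\in V}$. Therefore

$$\mathbb E\Delta_S(w)\ge\mathbb E[F_S(w)-F_S(w_R)]=\frac mn\mathbb E[F_A(w)-F_A(w_R)]+\frac hn\mathbb E[F(w)-F(w_R)].$$

Multiply by $n/h$ and insert (14) and (15):

$$\mathbb EF(w)-F^*\le\frac nh\mathbb E\Delta_S(w)+\frac{8G^2}\mu\Big(\frac m{n^2}+\frac1m+\frac h{n^2}\Big).$$

The last bracket equals $1/n+1/m$, which is at most $3/n$. ∎

## C. Proofs of Section 5

### C1. Proof of Lemma 13

**Bounds on $h_j$.** The vector $\Psi(u)$ is a coordinate projection of the unit vector $\bigotimes_{i=1}^N(\cos\chi_i,\sin\chi_i)$. Since $|\chi_i'|\le\pi/b$ and $|\chi_i''|\le3\pi/b^2$,

$$\|\Psi\|\le1,\qquad\|\partial_i\Psi\|\le4/b,\qquad\|\partial_i\partial_{i'}\Psi\|\le16/b^2.$$

Put $\Phi=s\langle\Psi(u),v\rangle$. On $\Omega$ we have $\|v\|\le1$, so

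$$|\partial_{u_i}\Phi|\le\frac{4s}b\le\frac\eta2,\qquad\|\nabla\Phi\|\le s+\frac{4s\sqrt N}b\le\frac12,\qquad\|\nabla^2\Phi\|\le\frac{16sN}{b^2}+\frac{4s\sqrt N}b\le1.\tag{16}$$

Since $h_j(0,0)=0$, it follows that

$$\|\nabla h_j\|\le2,\qquad|h_j|\le2\|(u,v)\|\le3r,\qquad\|\nabla^2h_j\|\le1/\delta+1.\tag{17}$$

**The non-quadratic term.** Let $\varphi_j$ be the last term of (13), including its sign. Fix $\bar w=(x_0,x_0,0,0)$ with $|x_0|\le1$. By (17) and $\psi(t)\le2|t|$,

$$\|\nabla_{(x,y)}\varphi_j\|\le4\sqrt2\,a\|(u,v)\|,\qquad\|\nabla_{(u,v)}\varphi_j\|\le4a|y-x|\le4\sqrt2\,a\|(x-x_0,y-x_0)\|.$$

Also $\varphi_j(\bar w)=0$. Hence

$$\|\nabla\varphi_j(w)\|\le\tfrac14\|w-\bar w\|,\qquad|\varphi_j(w)|\le\tfrac18\|w-\bar w\|^2.\tag{18}$$

**Smoothness and Lipschitz continuity.** The two diagonal blocks of $\nabla^2\varphi_j$ have norms at most $36a$ and $B+a$, and the off-diagonal block has norm at most $6a$. The quadratic part of (13) has Hessian norm at most $4+\Lambda$. So $f$ is $(\Lambda+B+6)$-smooth. This is at most $\kappa$ once $\kappa\ge2B+12$, which holds for large $C$.

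Since $r\le1$, $\Lambda r\le1$ and $\|w\|\le4$,

$$\|\nabla f\|\le6+12+4r+\Lambda r+\|w\|/4\le25.$$

**Geometry of $F_S$.** Take $\bar w=(\bar\xi,\bar\xi,0,0)$ and $D=\|w-\bar w\|$. The quadratic part of $F_S$ is minimized at $\bar w$. Let $Q(w)$ be its excess over that minimum. Then $Q\ge D^2$ and $\langle\nabla Q,w-\bar w\rangle=2Q$. By (18),

$$\tfrac78D^2\le F_S(w)-F_S(\bar w)\le\tfrac98Q,\qquad\langle\nabla F_S(w),w-\bar w\rangle\ge\tfrac74Q.$$

So $\bar w$ is the unique minimizer, and (5) and (6) hold with $\mu=\theta=1$ and $\rho=0$. For $D>0$,

$$\|\nabla F_S(w)\|^2\ge\frac{49Q^2}{16D^2}\ge\frac{49}{16}Q\ge2\Delta_S(w).$$

**Testing error.** Apply (18) with $\bar w=0$. If $v$ is supported on sets of size at most $n\le N/2$, then

$$F(w)-F^*\ge F(w)-F(0)\ge\frac78\|w\|^2+\frac\Lambda2\sum_A\Big(1-\frac{|A|}N\Big)v_A^2\ge\frac\Lambda4\|v\|^2.$$

This proves the lemma. ∎

### C2. Proof of Lemma 14

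Consider a step of size $\alpha\le1/4$ on the example $(\xi,j)$. Put $\bar\psi=\psi((y-x)/r)$ and $e=a\psi'((y-x)/r)h_j$. By (17), $|e|\le r/4$. Before projection, the update is

$$\begin{aligned}x^+&=(1-2\alpha)x+2\alpha\xi-\alpha e,\\y^+&=(1-4\alpha)y+4\alpha\xi+\alpha e,\\u_i^+&=(1-2\alpha)u_i+\alpha ar\bar\psi\,\big(\mathbf 1\{i=j\}+\partial_{u_i}\Phi\big),\\v^+&=(1-2\alpha)v-\alpha\Lambda P_jv+\alpha ar\bar\psi\Big(\frac v{\sqrt{\|v\|^2+\delta^2}}+s\Psi(u)\Big).\end{aligned}\tag{19}$$

We argue by induction over all iterations of the run. A new stage starts from an earlier iterate, so restarts preserve the properties below.

**Support.** If $u_i=0$, then $\partial_{u_i}\Phi=0$, because $\psi'(0)=0$. So $u$ is supported on the labels drawn so far. Also $\Psi_A(u)=0$ unless $A$ lies in the support of $u$. It follows that $v_A=0$ unless $A\subseteq J$, and that $v$ stays zero during the first $m$ iterations.

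**Sign.** If global iteration $t$ belongs to stage $k$, then $t<2T_k$, so $\alpha<32/t$. For $t>m\ge n/2$, this gives $\alpha\le64/n$. By (12), $\Lambda\le n/128$, so $\alpha(2+\Lambda)\le1$. Since $\Psi\ge0$, the update preserves $v\ge0$.

**Constraints.** The first two lines of (19) preserve $|x|,|y|\le2$. By (17) and the preceding two paragraphs, both $\|u^+\|$ and $\|v^+\|$ are at most $(1-2\alpha)r+2\alpha ar\le r$. So the projection is inactive. ∎

For later use, (16), (19) and the identity $a\eta r=4b$ give

$$u_i^++b\ge(1-2\alpha)(u_i+b)+\alpha ar\bar\psi\,\mathbf 1\{i=j\}.\tag{20}$$

In particular, $u_i+b\ge0$ throughout the run.

### C3. Proof of Lemma 15

All probabilities are conditional on $S$ and $\tau$. In this proof, $t$ counts steps within the last stage. Write $(x_t,y_t,u_t,v_t)$ for the iterates and $(\xi_t,j_t)$ for the sampled examples. Put $t_0=\tau-W$. We call the steps $t_0,\dots,\tau-1$ the *window*. Since $\tau>8/\eta$, we have $t_0>7/\eta$.

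**Step 1: the non-quadratic term stays active.** Let $\zeta_t=\xi_t-\bar\xi$. These variables are independent and centered, with $|\zeta_t|\le2$ and variance in $[3/4,1]$. Define $X_1=x_1-\bar\xi$, $Y_1=y_1-\bar\xi$ and

$$X_{t+1}=(1-2\eta)X_t+2\eta\zeta_t,\qquad Y_{t+1}=(1-4\eta)Y_t+4\eta\zeta_t,\qquad Z_t=Y_t-X_t.$$

By (19) and $|e|\le r/4$,

$$|(y_t-x_t)-Z_t|\le r/8+r/16\le r.\tag{21}$$

Theorem 6 and (5) give $\mathbb E[X_1^2+Y_1^2]\le2\epsilon_{K-1}=10^4\eta$. The linear recursions then give $\mathbb E[X_t^2+Y_t^2]\le(10^4+6)\eta$ for all $t$. Hence $\mathbb E|2X_t-4Y_t|\le450\sqrt\eta$.

We have $Z_{t+1}-Z_t=\eta(2X_t-4Y_t)+2\eta\zeta_t$. Doob's $L^2$ inequality gives

$$\mathbb E\max_{t_0\le t\le\tau}|Z_t-Z_{t_0}|\le(450\omega+4\sqrt\omega)\sqrt\eta\le r/10.\tag{22}$$

Next let $M=1/(16\eta)$. We can write

$$Z_{t_0}=Z'+\sum_{i=0}^{M-1}c_i\zeta_{t_0-1-i},\qquad c_i=4\eta(1-4\eta)^i-2\eta(1-2\eta)^i\in[\eta,4\eta],$$

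where $Z'$ is independent of the sum. The sum has variance $\sigma^2\ge3\eta/64$, and each term is bounded by $8\eta$.

The Berry–Esseen theorem states that the distribution function of a sum of independent centered variables differs from the matching Gaussian one by at most an absolute constant times the sum of the absolute third moments, divided by $\sigma^3$. Here this error is $O(\eta/\sigma)=O(\sqrt\eta)$. For large $n$, conditioning on $Z'$ therefore gives

$$\Pr(|Z_{t_0}|<3r)\le\frac{6r}{\sigma\sqrt{2\pi}}+O(\sqrt\eta)\le\frac2{\sqrt{6\pi}}+O(\sqrt\eta)\le\frac12.$$

Combine this with (21), (22) and Markov's inequality. With probability at least $2/5$, we have $|y_t-x_t|\ge r$, and hence $\bar\psi=1$, throughout the window. Call this event $E_1$.

**Step 2: enough labels are drawn.** Let $J_1$ be the set of labels drawn in the first $W/2$ steps of the window. Since $W\ge\omega T/32$,

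$$\mathbb E[n-|J_1|]\le ne^{-W/(2n)}\le\nu n/10.$$

So the event $E_2=\{|J_1|\ge m\}$ has probability at least $9/10$.

**Step 3: the penalty is small.** Put $\sigma_t=\|P_{j_t}v_t\|^2/\|v_t\|^2$, with $\sigma_t=0$ if $v_t=0$. Put $d_t=\eta(2+\Lambda\sigma_t)$.

By Lemma 14, every set in the support of $v_t$ contains at least $m$ of the $n$ training labels. The conditional mean of $\sigma_t$ given the past is therefore at most $\nu$. Since $\Lambda\nu\le1$, the sum of $\eta\Lambda\sigma_t$ over the window has mean at most $\omega$. So the event

$$E_3=\Big\{\sum_{t=t_0}^{\tau-1}d_t\le12\omega\Big\}$$

has probability at least $9/10$.

**Step 4: growth of $v$.** Work on $E_1\cap E_2\cap E_3$, which has probability at least $1/5$. Let $t_1=t_0+W/2$.

By (20), each $i\in J_1$ satisfies $u_{t_1,i}+b\ge4b(1-2\omega)\ge2b$. Thus $\chi_i=\pi/2$ for all $i\in J_1$. The full tensor product is then supported on sets containing $J_1$, all of which have size at least $m$. Hence $\|\Psi(u_{t_1})\|=1$. By (19) and nonnegativity,

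$$\|v_{t_1+1}\|\ge\eta ars.$$

Take the inner product of the last line of (19) with $v_t$, and use $\langle\Psi(u_t),v_t\rangle\ge0$. Throughout the window,

$$\|v_{t+1}\|\ge(1-d_t)\Big(1+\frac{\eta ar}{\|v_t\|+\delta}\Big)\|v_t\|.$$

Define $V_t=\|v_t\|/\prod_{t_0\le i<t}(1-d_i)$. On $E_3$ we have $\|v_t\|\le V_t\le2\|v_t\|$, and therefore

$$V_{t+1}\ge\Big(1+\frac{\eta ar}{V_t+\delta}\Big)V_t.$$

While $V_t\le\delta$, each step multiplies $V_t$ by at least $1+\eta B/2$. Once $V_t\ge\delta$, each step adds at least $\eta ar/2$.

We have $s=\Theta(\eta^3/n^2)$ and $\eta\ge16/n^2$. The factor needed to grow from $\eta ars$ to $\delta$ is thus $1/(\eta Bs)=O(n^{10})$. On the other hand, since $\eta B\le2$ and $W\ge8$,

$$(1+\eta B/2)^{W/4-1}\ge e^{\omega B/32}=n^{12.5}.$$

For large $n$, it follows that $V_t\ge\delta$ by time $t_0+3W/4$. The last $W/4$ steps then give $V_\tau\ge(W/4)(\eta ar/2)=a\omega r/8$. Hence $\|v_\tau\|\ge a\omega r/16$. ∎
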